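\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[skip=4pt plus 1pt]{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks
\numberwithin{equation}{section}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{When the centre is the bottleneck: sharp mixing asymptotics and the gain from group averaging for an Ising star}
\author{Claude}
\date{Autonomous unpublished manuscript}

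\begin{document}
\maketitle

\begin{abstract}
Let $P_\beta$ be the lazy single-site Metropolis chain for an Ising star with $d$ spins, unit centre--leaf couplings, and signed leaf--leaf couplings whose absolute row sums are at most $\kappa$. For fixed $\beta>0$ and $\kappa\le1$, we prove that its spectral gap is $(1+\mathcal O(1/d))\,q_\beta/d$, uniformly in the couplings, where $q_\beta$ is the equilibrium probability of accepting a flip of the centre. We determine the mixing time to the same precision. In this range, averaging over global spin reversal always increases the gap by a factor exponential in $d$, although the averaged chain may itself be torpid. The constant $1$ is optimal: for every $\kappa>1$ and all large $\beta$, there are arbitrarily large stars for which the formula is off by an exponential factor and averaging increases the gap at most fourfold. The main step is a free energy inequality comparing every nearly stationary distribution of the leaves with their zero-field Ising model.
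\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Choi \cite{Choi} showed that Metropolis dynamics on an Ising star with weakly interacting leaves is torpid, and that averaging over spin reversal makes it rapid. The slowness is explained there by the cost of flipping the centre. We ask when this explanation is complete: how strongly may the leaves interact before something other than the centre sets the mixing time? The answer is that the centre sets it, at every fixed temperature and including the leading constant, as long as no leaf is coupled more strongly to all the other leaves together than to the centre. No larger coupling is allowed.

Averaging a Markov chain over a group is studied in \cite{Niepert,ChoiWang}. Polynomial bounds modulo symmetry, or within a phase, are known for the Curie--Weiss model \cite{LLP} and for wider classes of quadratic models \cite{BCR,PaliySohn}. In our setting the averaged chain need not mix in polynomial time. Sharp asymptotics for torpid chains at fixed temperature are usually obtained by potential theory, after an analysis of the saddle points of a coarse-grained free energy \cite{BBI,BdH}. Here the leaves interact along an arbitrary signed graph, and we bound all saddle points at once without locating them.

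Let $d\ge3$ and $n=d-1$. A configuration $x=(x_0,\ldots,x_n)\in\{-1,+1\}^d$ consists of the centre spin $x_0$ and $n$ leaf spins. Given a symmetric $n\times n$ matrix $K$ with zero diagonal, put
\[
 \kappa:=\max_i\sum_j|K_{ij}|,\qquad
 H(x)=-x_0\sum_{i=1}^nx_i-\sum_{1\le i<j\le n}K_{ij}x_ix_j,\qquad
 \pi_\beta=\frac{e^{-\beta H}}{\mathcal Z_\beta}.
\]
Let $x^{(i)}$ denote $x$ with spin $i$ flipped. The kernel $P_\beta$ moves from $x$ to $x^{(i)}$, $0\le i\le n$, with probability $\frac1{2d}\min\{1,\pi_\beta(x^{(i)})/\pi_\beta(x)\}$, and otherwise stays at $x$. The kernel $G$ moves to $x$ or $-x$ with equal probability. As in \cite{Choi}, the averaged kernels are $GP_\beta G$ and $\frac12(P_\beta+G)$. We write $\gap(\cdot)$ for one minus the second largest eigenvalue, and $\tmix(\cdot,\varepsilon)$ for the worst-case total-variation mixing time.

For $z\in\{-1,+1\}^n$, set $S(z)=\sum_iz_i$ and $V(z)=\sum_{i<j}K_{ij}z_iz_j$, and define
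\begin{equation}\label{eq:q}
 \Xi_\beta(t)=\sum_ze^{\beta[tS(z)+V(z)]},\qquad
 q_\beta=\frac1{\Xi_\beta(1)}\sum_ze^{\beta[V(z)-|S(z)|]}.
\end{equation}
The number $q_\beta$ is the probability, in equilibrium, that a proposed flip of the centre is accepted.

\begin{theorem}\label{thm:main}
Fix $\beta>0$ and $0<\varepsilon<1/2$. There are $c,C>0$, depending only on $\beta$, such that the following hold for every $d\ge3$ and every $K$ with $\kappa\le1$.
\begin{enumerate}
\item We have $q_\beta\le e^{-cd}$ and
\begin{equation}\label{eq:gapmain}
 \frac{q_\beta}{d+C}\le\gap(P_\beta)\le\frac{q_\beta}{d}.
\end{equation}
\item As $d\to\infty$, with an implicit constant depending only on $\beta$ and $\varepsilon$,
\begin{equation}\label{eq:mixmain}
 \tmix(P_\beta,\varepsilon)
 =\bigl(1+\mathcal O(1/d)\bigr)\frac d{q_\beta}\log\frac1{2\varepsilon}.
\end{equation}
\item The averaged kernels satisfy
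\begin{equation}\label{eq:gainmain}
 \gap(GP_\beta G)=2\gap\bigl(\tfrac12(P_\beta+G)\bigr)\ge c\,e^{cd}\gap(P_\beta).
\end{equation}
For $d\ge d_0(\beta,\varepsilon)$, both have $\varepsilon$-mixing time at most $e^{-cd}\,\tmix(P_\beta,\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\kappa>1$ and $\beta\ge24\kappa/(\kappa-1)^2$. For all sufficiently large $d\equiv1\pmod4$, there is a matrix $K$ with absolute row sums $\kappa$ such that
\[
 \gap(P_\beta)\le e^{-d}\,\frac{q_\beta}{d}
 \qquad\text{and}\qquad
 \gap(GP_\beta G)\le4\gap(P_\beta).
\]
\end{theorem}

The upper bound in \eqref{eq:gapmain} is the test-function estimate of \cite{Choi}, where it is also shown that $q_\beta\le\cosh^{-n}(\beta(1-\kappa))$ for $\kappa<1$. When $\kappa\le1/2$, the Dobrushin estimate in that paper and the decomposition theorem of \cite{JSTV} give a matching lower bound up to a constant factor. That route needs the leaves to mix rapidly while the centre is frozen. This can fail under our hypothesis, and so can rapid mixing of the averaged kernels (Remark~\ref{rem:torpid}). The new points are the exact constant and the optimal range of $\kappa$.

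For the plain star, with $K=0$ and $d$ odd, \eqref{eq:gapmain} and the local limit theorem give
\[
 \gap(P_\beta)\sim\sqrt{2/\pi}\;\frac{\coth\beta}{d^{3/2}\cosh^{d-1}\beta}.
\]
In general, the sum in the definition of $q_\beta$ describes the leaves near zero magnetisation, where the field of the centre no longer selects a configuration. However small $\kappa$ is, the mixing time can therefore reflect low-temperature phenomena of the leaves that are absent from the equilibrium free energy.

\begin{cor}\label{cor:hidden}
Fix a rational $\kappa\in(0,1]$.
\begin{enumerate}
\item Let the leaves form two disjoint copies of the $\ell\times\ell$ torus, with $K_{ij}=\kappa/4$ on edges, and let $\ell\to\infty$. Then $\lim d^{-1}\log\mathcal Z_\beta$ is analytic in $\beta>0$. The limit of $d^{-1}\log\tmix(P_\beta,1/4)$ exists for all $\beta>0$, but is not analytic at the solution of $\sinh(\beta\kappa/2)=1$.
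\item For every sufficiently large fixed $\beta$, it is NP-hard to approximate $\tmix(P_\beta,1/4)$ within a factor $2^d$, given $K$ with absolute row sums $\kappa$.
\end{enumerate}
\end{cor}

Hardness of estimating mixing times is known for chains specified by circuits \cite{BBM}. Part 2 includes $\kappa\le1/2$, where $\pi_\beta$ can be sampled approximately in polynomial time by \cite{Choi}.

The idea behind Theorem~\ref{thm:main} is as follows. With the centre frozen, both the wells and the saddles of the leaf dynamics correspond to distributions that single-site updates barely change. These are locally stationary distributions in the spirit of \cite{LMRRW}. We show that each of them has weight exponentially larger than $\Xi_\beta(0)$, which in turn bounds the weight available for flipping the centre. Thus every barrier among the leaves is easier to cross than the barrier at the centre. Our constants are not uniform in $\beta$.

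Section~\ref{sec:proofs} establishes this inequality first, converts it into spectral estimates, and then treats the counterexample and the mixing times.

\section{Proofs of the main results}\label{sec:proofs}

The letters $c,C$ denote positive constants that depend only on $\beta$ and may change between occurrences. We assume $\kappa\le1$ in Sections~\ref{subsec:free}--\ref{subsec:gaps}.

\subsection{Even and odd functions; leaf dynamics}\label{subsec:setup}

Following \cite{Choi}, we use the coordinates $x_0$ and $z_i=x_0x_i$. Under $\pi_\beta$ the spin $x_0$ is uniform and independent of $z$, whose law is $\mu=e^{\beta(S+V)}/\Xi_\beta(1)$. Put $J=\beta K$ and
\[
 u_i(z)=\beta+\sum_jJ_{ij}z_j,\qquad
 \rho_i(z)=\min\{1,e^{-2z_iu_i(z)}\},\qquad
 \alpha(z)=\min\{1,e^{-2\beta S(z)}\}.
\]
A flip of leaf $i$ is accepted with probability $\rho_i$. A flip of the centre sends $(x_0,z)$ to $(-x_0,-z)$ and is accepted with probability $\alpha$. The measure $\alpha\mu=e^{\beta(V-|S|)}/\Xi_\beta(1)$ is invariant under $z\mapsto-z$ and has total mass $q_\beta$. If $\kappa\le1$, then
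\begin{equation}\label{eq:fields}
 0\le u_i\le2\beta,\qquad e^{-4\beta}\le\rho_i\le1,\qquad
 \min\mu\ge\min\pi_\beta\ge e^{-Cd}.
\end{equation}

Write $\nabla_ig(z)=g(z^{(i)})-g(z)$. The leaf dynamics has generator and Dirichlet form
\[
 Lg=\sum_i\rho_i\nabla_ig,\qquad
 \D(g)=-\mu(gLg)=\frac12\sum_i\mu\bigl(\rho_i(\nabla_ig)^2\bigr).
\]
Functions that are even under $x\mapsto-x$ have the form $f=g(z)$, and odd functions have the form $f=x_0g(z)$. Both subspaces are invariant under $P_\beta$. In either case $\pi_\beta(f^2)=\mu(g^2)$, and the form $\mathcal E(f)=\pi_\beta(f(I-P_\beta)f)$ satisfies
\begin{equation}\label{eq:split}
 2d\,\mathcal E(f)=\D(g)+\frac12\sum_z\mu(z)\alpha(z)\bigl(g(z)\mp g(-z)\bigr)^2,
\end{equation}
with the minus sign for even $f$ and the plus sign for odd $f$.

Let $\gamma_{\rm even}$ and $\gamma_{\rm odd}$ be the least eigenvalues of $I-P_\beta$ on mean-zero even functions and on odd functions. The spectrum of the lazy kernel $P_\beta$ lies in $[0,1]$, and $G$ is the orthogonal projection onto even functions. Hence the averaged kernels have nonnegative spectrum, and for every $K$,
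\begin{equation}\label{eq:sectors}
 \gap(P_\beta)=\min\{\gamma_{\rm even},\gamma_{\rm odd}\},\qquad
 \gap(GP_\beta G)=2\gap\bigl(\tfrac12(P_\beta+G)\bigr)=\gamma_{\rm even}.
\end{equation}

\subsection{A free energy inequality for nearly stationary distributions}\label{subsec:free}

Let $Z$ have an arbitrary law $\nu$ on $\{-1,+1\}^n$, and abbreviate $u_i=u_i(Z)$. Define
\begin{gather*}
 \Psi(\nu)=-\sum_z\nu(z)\log\nu(z)+\beta\,\nu(S+V),\\
 \delta_i=\E\bigl|\E[Z_i\mid Z_{-i}]-\tanh u_i\bigr|,\qquad
 \Delta=\sum_i\delta_i.
\end{gather*}
Thus $\Delta$ measures how far the single-site conditional laws of $\nu$ are from those of $\mu$.

\begin{prop}\label{prop:free}
If $\kappa\le1$, then every $\nu$ satisfies $\Psi(\nu)\ge\log\Xi_\beta(0)+cn-C\Delta$.
\end{prop}

We bound $\Xi_\beta(0)$ by summing out its spins in a random order built from $Z$. Each successive index is placed at one of the two ends of the remaining positions, a device reminiscent of the double greedy algorithm of \cite{BFNS}.

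\begin{proof}
Put $\Lambda(t)=\log(2\cosh t)$ and $\theta=\tanh2\beta$. Let $\xi_1,\ldots,\xi_n$ be independent uniform variables on $[0,1]$, independent of $Z$. Let $\E_i$ denote conditional expectation given $\mathcal F_i=\sigma(Z_j,\xi_j:j<i)$. Define
\[
 m_i=\E_i[\tanh u_i]\in[0,\theta],\qquad w_i=\artanh m_i,\qquad
 \eta_i=\ind\Bigl\{Z_i=1,\ \xi_i\le\frac{2m_i}{1+m_i}\Bigr\}.
\]
With $J_{ij}^+=\max\{J_{ij},0\}$, set
\begin{align*}
 a_i&=\sum_{j<i}(1-\eta_j)(|J_{ij}|+J_{ij}Z_j),&
 b_i&=\sum_{j>i}|J_{ij}|,\\
 p_i&=\sum_{j<i}J_{ij}^+\eta_j,&
 r_i&=\beta-\sum_j|J_{ij}|.
\end{align*}
These four quantities are $\mathcal F_i$-measurable and lie in $[0,2\beta]$. The inequality $r_i\ge0$ is the hypothesis $\kappa\le1$. Since $\eta_j=1$ forces $Z_j=1$,
\begin{align}
 \beta+\sum_{j<i}J_{ij}Z_j&=a_i+b_i+r_i+2p_i,\label{eq:past}\\
 u_i-a_i&=r_i+2p_i+\sum_{j>i}(|J_{ij}|+J_{ij}Z_j)\ge0.\label{eq:future}
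\end{align}
In particular, $0\le a_i\le w_i\le2\beta$.

If $j\ge i$ and $F$ is a bounded function of $(Z_{-j},\xi)$, then conditioning on $(Z_{-j},\xi)$ gives
\begin{equation}\label{eq:replace}
 \E\bigl|\E_i[F\,(Z_j-\tanh u_j)]\bigr|\le\|F\|_\infty\,\delta_j.
\end{equation}
Write $X\simeq_iX'$ when $\E|\E_i[X-X']|\le C(\delta_i+\sum_j|J_{ij}|\delta_j)$. This relation is preserved by multiplication by an $\mathcal F_i$-measurable variable bounded by $C$, and the errors sum over $i$ to at most $C\Delta$. If $F$ is a function of $(Z_{-i},\xi_1,\ldots,\xi_{i-1})$ with $|F|\le C$, then $\E_i[\eta_iF]=\frac{m_i}{1+m_i}\E_i[(1+Z_i)F]$. Hence \eqref{eq:replace} yields
\begin{equation}\label{eq:marks}
 \eta_iF\simeq_i\frac{m_i}{1+m_i}\E_i[(1+\tanh u_i)F],
 \qquad \eta_i\simeq_im_i\simeq_iZ_i.
\end{equation}

\emph{Step 1: a lower bound on $\Psi(\nu)$.}
Let $h(t)$ be the entropy of a spin with mean $t$, so that $h(m_i)=\Lambda(w_i)-m_iw_i$. By the chain rule, $\nu$ has entropy $\sum_i\E\,h(\E_iZ_i)$. As $h$ is concave with values in $[0,\log2]$,
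\[
 h(t)\ge h(m)-\frac{\log2}{1-\theta}\,|t-m|\qquad(|t|\le1,\ 0\le m\le\theta).
\]
Also $\beta(S+V)=\sum_iZ_i(\beta+\sum_{j<i}J_{ij}Z_j)$. By \eqref{eq:past} and \eqref{eq:marks},
\begin{equation}\label{eq:step1}
 \Psi(\nu)\ge\sum_i\E\bigl[\Lambda(w_i)+m_i(a_i+b_i-w_i)+m_i(r_i+2p_i)\bigr]-C\Delta.
\end{equation}

\emph{Step 2: an upper bound on $\log\Xi_\beta(0)$.}
For couplings $A=(A_{ij})_{j<i}$, let $\Phi(A)=\log\sum_y\exp(\sum_{j<i}A_{ij}y_iy_j)$, where $y$ ranges over $\{-1,+1\}^n$. This function is convex and $1$-Lipschitz in each entry. Consider the random couplings
\[
 \widetilde J_{ij}=J_{ij}+|J_{ij}|(Z_j-\eta_j)\qquad(j<i).
\]
By \eqref{eq:marks}, $\sum_{j<i}|\E\widetilde J_{ij}-J_{ij}|\le C\Delta$. Jensen's inequality therefore gives
\[
 \log\Xi_\beta(0)=\Phi(J)\le\E\,\Phi(\widetilde J)+C\Delta.
\]
List the indices with $\eta_i=0$ in increasing order, followed by those with $\eta_i=1$ in decreasing order. Let $j<i$. If $\eta_j=0$, then $j$ is listed before $i$ and $|\widetilde J_{ij}|=|J_{ij}|+J_{ij}Z_j$. If $\eta_j=1$, then $i$ is listed before $j$ and $|\widetilde J_{ij}|=|J_{ij}|$. The total absolute coupling of an index $i$ to the indices listed before it is thus $a_i+\eta_ib_i$. Summing out the spins from the end of the list gives $\Phi(\widetilde J)\le\sum_i\Lambda(a_i+\eta_ib_i)$. Since $\eta_i\in\{0,1\}$ and $\eta_i\simeq_im_i$,
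\begin{equation}\label{eq:step2}
 \log\Xi_\beta(0)\le\sum_i\E\bigl[(1-m_i)\Lambda(a_i)+m_i\Lambda(a_i+b_i)\bigr]+C\Delta.
\end{equation}

\emph{Step 3: comparison at one site.}
Let $0\le a\le w\le2\beta$, $s\ge a$ and $m=\tanh w$. We claim that
\begin{multline}\label{eq:step3}
 \Lambda(w)+m(s-w)-(1-m)\Lambda(a)-m\Lambda(s)\\
 \ge\frac{1-\theta}3\bigl(\Lambda(w)-\Lambda(a)\bigr)-\frac23m(w-s)^+.
\end{multline}
If $w\le s$, then $\Lambda(s)\le\Lambda(w)+s-w$, so the left side is at least $(1-m)(\Lambda(w)-\Lambda(a))$. If $w>s$, the left side equals
\[
 [\Lambda(w)-\Lambda(s)]-m(w-s)+(1-m)[\Lambda(s)-\Lambda(a)].
\]
Since $\Lambda'=\tanh$ is concave and nonnegative on $[s,w]$, we have $\frac23[\Lambda(w)-\Lambda(s)]\ge\frac13m(w-s)$. This proves \eqref{eq:step3}.

\emph{Step 4: the negative term in \eqref{eq:step3}.}
Concavity of $\tanh$ on $[0,\infty)$ gives $w_i\le\E_iu_i$, and monotonicity shows that $u_i$ and $\tanh u_i$ have nonnegative conditional covariance. Using \eqref{eq:marks}, \eqref{eq:past} and \eqref{eq:replace}, we obtain
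\begin{align*}
 m_i(w_i-a_i-b_i)
 &\le\frac{m_i}{1+m_i}\E_i\bigl[(1+\tanh u_i)(u_i-a_i-b_i)\bigr]\\
 &\simeq_i\eta_i\Bigl(r_i+2p_i+\sum_{j>i}J_{ij}Z_j\Bigr)\\
 &\simeq_i\eta_i\Bigl(r_i+2p_i+\sum_{j>i}J_{ij}\tanh u_j\Bigr)\\
 &\le\eta_i\Bigl(r_i+2p_i+\sum_{j>i}J_{ij}^+\tanh u_j\Bigr).
\end{align*}
The first expression is $\mathcal F_i$-measurable and the last is nonnegative. Up to the permitted error, the mean of the last therefore bounds the mean of the positive part of the first. For $j>i$ we have $\E[\eta_i\tanh u_j]=\E[\eta_im_j]$, so
\[
 \sum_{i<j}J_{ij}^+\E[\eta_i\tanh u_j]=\sum_j\E[m_jp_j].
\]
Consequently,
\begin{equation}\label{eq:step4}
 \sum_i\E\bigl[m_i(w_i-a_i-b_i)^+\bigr]\le\sum_i\E\bigl[m_i(r_i+3p_i)\bigr]+C\Delta.
\end{equation}
Subtract \eqref{eq:step2} from \eqref{eq:step1}, and apply \eqref{eq:step3} with $s=a_i+b_i$ and then \eqref{eq:step4}. Since $\frac23(r_i+3p_i)\le r_i+2p_i$,
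\begin{equation}\label{eq:margin}
 \Psi(\nu)-\log\Xi_\beta(0)\ge\frac{1-\theta}3\sum_i\E\bigl[\Lambda(w_i)-\Lambda(a_i)\bigr]-C\Delta.
\end{equation}

\emph{Step 5: the margin is linear in $n$.}
On $[0,2\beta]$ we have $1-\theta^2\le\tanh'\le1$. Hence
\[
 \Lambda(w_i)-\Lambda(a_i)\ge\tfrac12(1-\theta^2)(w_i-a_i)^2,\qquad
 w_i-a_i\ge m_i-\tanh a_i\ge(1-\theta^2)\E_i[u_i-a_i].
\]
Now $|\E Z_j|\le\theta+\delta_j$ and $\sum_i(r_i+2b_i)=\beta n$, so \eqref{eq:future} gives
\[
 \sum_i\E[u_i-a_i]\ge\sum_i\bigl(r_i+(1-\theta)b_i\bigr)-\beta\Delta
 \ge\tfrac12(1-\theta)\beta n-\beta\Delta.
\]
Thus $\sum_i\E[w_i-a_i]\ge c_0n-C\Delta$ for some $c_0=c_0(\beta)>0$. From $t^2\ge2c_0t-c_0^2$ we get $\sum_i\E(w_i-a_i)^2\ge c_0^2n-C\Delta$. Inserting this in \eqref{eq:margin} completes the proof.
\end{proof}

\subsection{Functional inequalities for the leaf dynamics}\label{subsec:functional}

Proposition~\ref{prop:free} yields a defective logarithmic Sobolev inequality. Its defect may be of order $d$, but it is smaller than $\log(1/q_\beta)$ by a multiple of $d$. Write $\Ent(f)=\mu(f\log f)-\mu(f)\log\mu(f)$.

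\begin{lemma}\label{lem:lsi}
There are $c_1,C_1>0$, depending only on $\beta$, such that $M:=\log(\Xi_\beta(1)/\Xi_\beta(0))-c_1n$ satisfies
\begin{equation}\label{eq:lsi}
 \Ent(g^2)\le C_1\D(g)+M\mu(g^2)\qquad\text{for all }g.
\end{equation}
Moreover,
\begin{equation}\label{eq:qM}
 M\ge0,\qquad q_\beta\le e^{-M-c_1n}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $g\ge0$ and $\mu(g^2)=1$. For $\nu=g^2\mu$ we have $\Ent(g^2)=\log\Xi_\beta(1)-\Psi(\nu)$. Consider an edge of the cube in direction $i$, and let $\mu_\pm,g_\pm$ be the values at its endpoints. There $\tanh u_i=(\mu_+-\mu_-)/(\mu_++\mu_-)$, so the contribution of this edge to $\delta_i$ is
\[
 \frac{2\mu_+\mu_-}{\mu_++\mu_-}|g_+^2-g_-^2|
 \le2\min\{\mu_+,\mu_-\}\,|g_+-g_-|\,(g_++g_-).
\]
Over all edges, $\min\{\mu_+,\mu_-\}(g_+-g_-)^2$ sums to $\D(g)$, and $\min\{\mu_+,\mu_-\}(g_++g_-)^2$ sums to at most $2n$. By Cauchy--Schwarz, $\Delta\le\sqrt{8n\D(g)}$. Proposition~\ref{prop:free} and the arithmetic--geometric mean inequality give \eqref{eq:lsi}. Taking $g=1$ shows $M\ge0$, and \eqref{eq:q} gives $q_\beta\le\Xi_\beta(0)/\Xi_\beta(1)$.
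\end{proof}

The next lemma combines two classical arguments, those of Gross \cite{Gross} and of Bakry and \'Emery \cite{BakryEmery}. Let $T_t=e^{tL}$ and $\tau=\frac12C_1\log n$. Norms in this subsection are taken with respect to $\mu$.

\begin{lemma}\label{lem:smooth}
If $\mu(g)=0$, then $\|T_\tau g\|_\infty^2\le d^Ce^M\D(g)$.
\end{lemma}

\begin{proof}
Let $f>0$, $f_t=T_tf$ and $p=p(t)=1+e^{4t/C_1}$. Reversibility implies $-\mu(f_t^{p-1}Lf_t)\ge4(p-1)p^{-2}\D(f_t^{p/2})$; see \cite[Lemma 2.6]{DSC}. Together with \eqref{eq:lsi}, this gives
\[
 \frac{d}{dt}\log\|f_t\|_p
 =\frac{p'p^{-2}\Ent(f_t^p)+\mu(f_t^{p-1}Lf_t)}{\mu(f_t^p)}
 \le M\frac{p'}{p^2}.
\]
Since $p(0)=2$ and $p(\tau/2)=d$, we get $\|T_{\tau/2}f\|_d\le e^{M/2}\|f\|_2$. By \eqref{eq:fields}, $\|\cdot\|_\infty\le C\|\cdot\|_d$. As $T_{\tau/2}$ is self-adjoint, it follows that
\begin{equation}\label{eq:ultra}
 \|T_\tau f\|_\infty\le Ce^M\|f\|_1\qquad\text{for all }f.
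\end{equation}

Put $\Gamma(f)=\sum_i(\nabla_if)^2$. The operators $\nabla_i$ commute, and
\[
 \nabla_iLf=L\nabla_if+\sum_j(\nabla_i\rho_j)(\nabla_jf+\nabla_i\nabla_jf),\qquad
 L(f^2)-2fLf=\sum_j\rho_j(\nabla_jf)^2.
\]
Completing the square in $\nabla_i\nabla_jf$ gives
\begin{align*}
 L\Gamma(f)-2\sum_i\nabla_if\,\nabla_iLf
 &=\sum_{i,j}\Bigl[\rho_j(\nabla_i\nabla_jf)^2
   -2\nabla_if\,(\nabla_i\rho_j)(\nabla_jf+\nabla_i\nabla_jf)\Bigr]\\
 &\ge-\sum_{i,j}\Bigl[\frac{(\nabla_i\rho_j)^2}{\rho_j}(\nabla_if)^2
   +|\nabla_i\rho_j|\bigl((\nabla_if)^2+(\nabla_jf)^2\bigr)\Bigr]\\
 &\ge-C\,\Gamma(f).
\end{align*}
The last step uses $\rho_j\ge e^{-4\beta}$ and $|\nabla_i\rho_j|\le\min\{1,\ind_{\{i=j\}}+4|J_{ij}|\}$. Thus $e^{Cs}T_s\Gamma(T_{\tau-s}g)$ is pointwise nondecreasing in $s\in[0,\tau]$. By \eqref{eq:ultra},
\[
 \Gamma(T_\tau g)\le e^{C\tau}T_\tau\Gamma(g)\le d^Ce^M\mu(\Gamma(g))\le2e^{4\beta}d^Ce^M\D(g)
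\]
at every point. The lemma follows because $T_\tau g$ has mean zero and the cube has diameter $n$.
\end{proof}

\begin{lemma}\label{lem:poincare}
If $\mu(g)=0$, then
\[
 \mu(g^2)\le d^Ce^M\D(g),\qquad \mu(\alpha g^2)\le\frac Cd\,\D(g).
\]
\end{lemma}

\begin{proof}
Write $g=g_1+g_2$ with $g_2=T_\tau g$. Since $(1-e^{-s})^2\le\min\{1,s\}$ for $s\ge0$, the spectral theorem gives
\begin{equation}\label{eq:g1}
 \mu(g_1^2)\le\tau\D(g),\qquad\D(g_1)\le\D(g).
\end{equation}
With Lemma~\ref{lem:smooth}, this proves the first inequality. That lemma and \eqref{eq:qM} also give
\[
 \mu(\alpha g_2^2)\le q_\beta\|g_2\|_\infty^2\le d^Ce^{-c_1n}\D(g).
\]

It remains to bound $\mu(\alpha g_1^2)$. Let $s=c_1/(4\beta)$ and $A=\{S\le sn\}$. On $A$ we have $\alpha\ge e^{-c_1n/2}$, so $\mu(A)\le e^{-M-c_1n/2}$ by \eqref{eq:qM}. If $f$ vanishes off $A$, Jensen's inequality gives $\Ent(f^2)\ge\mu(f^2)\log(1/\mu(A))$. The defect in \eqref{eq:lsi} then cancels, leaving
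\begin{equation}\label{eq:small}
 \mu(f^2)\le\frac{2C_1}{c_1n}\D(f).
\end{equation}
Let $\psi=\min\{1,(2-2S/(sn))^+\}$. This function vanishes off $A$, changes by at most $4/(sn)$ under a flip, and satisfies $\alpha\le\psi^2+e^{-\beta sn}$. By \eqref{eq:g1},
\[
 \D(\psi g_1)\le2\D(g_1)+\frac{16}{s^2n}\mu(g_1^2)\le C\D(g).
\]
Applying \eqref{eq:small} to $\psi g_1$ gives $\mu(\alpha g_1^2)\le(C/n+\tau e^{-\beta sn})\D(g)$, as required.
\end{proof}

\subsection{Spectral gaps of the original and averaged kernels}\label{subsec:gaps}

\begin{prop}\label{prop:gaps}
We have $q_\beta/(d+C)\le\gamma_{\rm odd}\le q_\beta/d$. There is also $\gamma_*\ge c\,e^{cd}q_\beta$ such that $\mathcal E(f)\ge\gamma_*\pi_\beta(f^2)$ whenever $f$ is orthogonal to both $1$ and $x_0$. In particular, $\gamma_{\rm even}\ge\gamma_*$.
\end{prop}

\begin{proof}
A function orthogonal to $1$ and $x_0$ has the form $g(z)+x_0g'(z)$ with $\mu(g)=\mu(g')=0$. The two summands are orthogonal in $\ell^2(\pi_\beta)$ and for $\mathcal E$. By \eqref{eq:split} and Lemma~\ref{lem:poincare} we may take $\gamma_*=d^{-C}e^{-M}$, which is at least $c\,e^{cd}q_\beta$ by \eqref{eq:qM}.

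Taking $f=x_0$ in \eqref{eq:split} gives $\gamma_{\rm odd}\le q_\beta/d$. For the lower bound, write an odd function as $f=x_0(t+g(z))$ with $t\in\mathbb R$ and $\mu(g)=0$. Let $\|\cdot\|_\alpha$ be the norm of $\ell^2(\alpha\mu)$, and put $\hat g(z)=\frac12(g(z)+g(-z))$. Symmetry of $\alpha\mu$ gives $\|\hat g\|_\alpha\le\|g\|_\alpha$, and \eqref{eq:split} reads
\[
 2d\,\mathcal E(f)=\D(g)+2\|t+\hat g\|_\alpha^2.
\]
By Lemma~\ref{lem:poincare} and Cauchy--Schwarz,
\[
 q_\beta t^2=\|t\|_\alpha^2
 \le\Bigl(\|t+\hat g\|_\alpha+\sqrt{C\D(g)/d}\Bigr)^2
 \le\Bigl(\frac12+\frac Cd\Bigr)2d\,\mathcal E(f).
\]
The same lemma and \eqref{eq:qM} give $q_\beta\mu(g^2)\le d^Ce^{-c_1n}\D(g)\le C\mathcal E(f)$. Adding the two estimates yields $q_\beta\pi_\beta(f^2)\le(d+C)\mathcal E(f)$.
\end{proof}

\subsection{A counterexample for stronger leaf interactions}\label{subsec:sharp}

Let $n=4k$, and split the leaves into blocks $A_1,B_1,A_2,B_2$ of size $k$. Put $K_{ij}=-\kappa/k$ between $A_l$ and $B_l$ for $l=1,2$, and $K_{ij}=0$ otherwise. In this subsection, $a_l$ and $b_l$ denote the averages of $x$ over $A_l$ and $B_l$. Then
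\begin{equation}\label{eq:U}
 U:=H+2\kappa k
 =k\sum_{l=1}^2\bigl[(\kappa-1)(1+a_lb_l)+(1-x_0a_l)(1-x_0b_l)\bigr].
\end{equation}
For $\kappa\ge1$ we have $U\ge0$, with equality when $a_l=-b_l=\pm1$ for both $l$. Hence $2^{-d}e^{-\beta U}\le\pi_\beta\le e^{-\beta U}$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The function $S+V$ attains its maximum at a point with $S=0$, so $q_\beta\ge2^{-n}$. On $N=\{a_1=b_1\}$ we have $U\ge(\kappa-1)k$. As $\beta(\kappa-1)\ge24$, this gives $\pi_\beta(N)\le1/2$. The function $\sgn(a_1-b_1)$ has mean zero and variance $1-\pi_\beta(N)$. It changes only on entering or leaving $N$, so its Dirichlet form is at most $\pi_\beta(N)/2$. Therefore
\begin{equation}\label{eq:counter}
 \gamma:=\gap(P_\beta)\le\pi_\beta(N)\le2^de^{-\beta(\kappa-1)k}\le2^de^{-6n}\le e^{-d}q_\beta/d.
\end{equation}

Let $\zeta=(\kappa-1)/(8\kappa)$. For $\sigma\in\{-1,+1\}^2$ define the well
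\[
 \mathcal W_\sigma=\{x:\sigma_la_l\ge1-\zeta\text{ and }-\sigma_lb_l\ge1-\zeta\text{ for }l=1,2\},
\]
in which $x_0$ is unrestricted. Outside the four wells, $U\ge(\kappa-1)\zeta k\ge3k/\beta$. Their complement thus has mass at most $2^de^{-3k}=o(1)$. Inside a well, $U\le4\kappa\zeta k=(\kappa-1)k/2$, and any two points are joined within the well by a simple path of at most $2d$ flips. If $\mathcal E(\phi)=\gamma$, Cauchy--Schwarz along this path and \eqref{eq:counter} give
\begin{equation}\label{eq:flat}
 |\phi(x)-\phi(y)|^2\le4d^2\,2^de^{\beta(\kappa-1)k/2}\gamma\le4d^2\,4^de^{-12k}=o(1)
 \qquad(x,y\in\mathcal W_\sigma).
\end{equation}

Number each block from $1$ to $k$. Let $R$ be spin reversal, let $\iota_l$ exchange $A_l$ with $B_l$, and let $\chi$ exchange $(A_1,B_1)$ with $(A_2,B_2)$, in each case respecting the numbering. All of these maps are symmetries of $P_\beta$, and $R,\iota_1,\iota_2$ commute. We may therefore choose an eigenfunction $\phi$ with eigenvalue $1-\gamma$ and $\pi_\beta(\phi^2)=1$ that is even or odd under each of $R,\iota_1,\iota_2$. If it is even under $R$, then $\gamma_{\rm even}=\gamma$. Suppose that it is odd under $R$.

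The map $R\iota_1\iota_2$ preserves each well. If $\phi$ is odd under this map, then \eqref{eq:flat} gives $\phi=o(1)$ on the wells, so $\pi_\beta(|\phi|)=o(1)$. The even test function $|\phi|$ then shows that $\gamma_{\rm even}\le(1+o(1))\gamma$.

Otherwise $\phi$ is odd under exactly one of $\iota_1,\iota_2$, say $\iota_1$, and $\phi'=\phi\circ\chi$ is even under $\iota_1$. Put $F=\phi+\mathrm i\phi'$ and $f=F^2/|F|$, with $f=0$ where $F=0$. Then $f$ is even under $R$. Its real part is odd under $\chi$ and its imaginary part is odd under $\iota_1$, so both have mean zero. The angle-doubling map $v\mapsto v^2/|v|$ preserves moduli and is $2$-Lipschitz. Hence
\[
 2\gamma_{\rm even}\le\mathcal E(\operatorname{Re}f)+\mathcal E(\operatorname{Im}f)
 \le4\bigl(\mathcal E(\phi)+\mathcal E(\phi')\bigr)=8\gamma.
\]
In every case $\gamma_{\rm even}\le4\gamma$ for large $k$, and \eqref{eq:sectors} completes the proof.
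\end{proof}

\begin{remark}\label{rem:torpid}
At $\kappa=1$, the same matrices show that the averaged kernels in Theorem~\ref{thm:main} can be torpid. Under $\mu$ the two pairs of blocks are independent. By \eqref{eq:U}, a configuration of the first pair with $j$ minus spins in $A_1$ and $j'$ in $B_1$ has weight $e^{-4\beta jj'/k}$. The total weight is at least $2^k$. For large fixed $\beta$, the bound $\binom kj\le(ek/j)^j$ shows that the event $j=j'$ has weight
\[
 \sum_j\binom kj^2e^{-4\beta j^2/k}\le(k+1)2^{k/2}.
\]
Testing \eqref{eq:split} with $g=\sgn(j-j')$ and using \eqref{eq:qM} gives $\gamma_{\rm even}\le Ce^{-cd}$.
\end{remark}

\subsection{Mixing times and their consequences}\label{subsec:mixing}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 1 and \eqref{eq:gainmain} follow from \eqref{eq:sectors}, \eqref{eq:qM} and Proposition~\ref{prop:gaps}, after adjusting the constants.

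Let $d$ be large, and put $\gamma=\gap(P_\beta)<\gamma_*$. By Proposition~\ref{prop:gaps} and the min--max principle, the eigenvalue $1-\gamma$ is simple and has an odd eigenfunction $\phi$, and all lower eigenvalues lie in $[0,1-\gamma_*]$. Take norms with respect to $\pi_\beta$ and normalise $\|\phi\|_2=1$. Let $t_0=\lceil d^2/\gamma_*\rceil$. Then $\gamma t_0\le e^{-cd}$, and \eqref{eq:fields} gives $(\min\pi_\beta)^{-1/2}e^{-\gamma_*t_0}\le e^{-d}$. For $t\ge t_0$, the spectral expansion yields
\[
 \Bigl\|\frac{P_\beta^t(x,\cdot)}{\pi_\beta}-1-(1-\gamma)^t\phi(x)\phi\Bigr\|_2\le e^{-d}.
\]
The worst-case total-variation distance at such a time is therefore
\[
 \tfrac12(1-\gamma)^t\|\phi\|_\infty\|\phi\|_1+\mathcal O(e^{-d}).
\]
On the one hand, $\|\phi\|_\infty\|\phi\|_1\ge\|\phi\|_2^2=1$. On the other hand, $|\phi|$ is even and $\gamma_{\rm even}\ge\gamma_*$, so
\[
 (1-\gamma)^{t_0}|\phi|\le P_\beta^{t_0}|\phi|\le\|\phi\|_1+e^{-d}\le1+e^{-d}.
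\]
Thus the distance is $\frac12(1-\gamma)^t+\mathcal O(e^{-cd})$ for all $t\ge t_0$. It is nonincreasing in $t$ and exceeds $\varepsilon$ at $t_0$ when $d$ is large. Consequently,
\[
 \gamma\,\tmix(P_\beta,\varepsilon)=\log\frac1{2\varepsilon}+\mathcal O(e^{-cd}),
\]
and \eqref{eq:gapmain} gives \eqref{eq:mixmain}.

Each averaged kernel has nonnegative spectrum and gap at least $\gamma_*/2$. Its distance to stationarity at time $t$ is hence at most $(\min\pi_\beta)^{-1/2}e^{-\gamma_*t/2}$, and its mixing time is $\mathcal O(d/\gamma_*)$. Comparing this with \eqref{eq:mixmain} finishes part 3.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hidden}]
By \eqref{eq:mixmain}, $\log\tmix(P_\beta,1/4)=\log(1/q_\beta)+\mathcal O(\log d)$. Suppose that the leaves form two disjoint copies of one weighted graph. Let $W_s$ be the zero-field weight of the configurations of one copy with magnetisation $s$. Then $W_s=W_{-s}$, and $s$ takes at most $d$ values, so
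\[
 \Xi_\beta(0)\ge q_\beta\,\Xi_\beta(1)\ge\sum_sW_s^2\ge\frac1d\Bigl(\sum_sW_s\Bigr)^2=\frac{\Xi_\beta(0)}d.
\]
For such stars,
\begin{equation}\label{eq:double}
 \log\tmix(P_\beta,1/4)=\log\Xi_\beta(1)-\log\Xi_\beta(0)+\mathcal O(\log d).
\end{equation}

Let $\mathsf p(v,t)$ be the pressure of the square-lattice Ising model with coupling $v$ and field $t$. Since $\mathcal Z_\beta=2\Xi_\beta(1)$, the two limits in part 1 are $\mathsf p(\beta\kappa/4,\beta)$ and $\mathsf p(\beta\kappa/4,\beta)-\mathsf p(\beta\kappa/4,0)$. The function $\mathsf p$ is jointly analytic for $v,t>0$ \cite{LebowitzPenrose}, while $\mathsf p(\cdot,0)$ is singular at $\sinh2v=1$ \cite{Onsager}. This proves part 1.

For part 2, take two copies of a cubic graph with $N$ vertices and maximum cut $\mathrm{MC}$, and put $K_{ij}=-\kappa/3$ on edges. Then $\max V=\frac43\kappa\,\mathrm{MC}-\kappa N$. Since all $u_i\ge0$, the all-plus configuration maximises $S+V$, with value $2N-\kappa N$. By \eqref{eq:double},
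\[
 \Bigl|\log\tmix(P_\beta,1/4)-\beta\bigl(2N-\tfrac43\kappa\,\mathrm{MC}\bigr)\Bigr|
 \le2N\log2+\mathcal O(\log N).
\]
An approximation within a factor $2^d$ therefore determines $\mathrm{MC}$ to within $3N/(\beta\kappa)$ for large $N$. There is an absolute constant $\varepsilon_0>0$ such that approximating the maximum cut of a cubic graph to within $\varepsilon_0N$ is NP-hard \cite{BermanKarpinski}. It suffices to take $\beta\ge3/(\kappa\varepsilon_0)$.
\end{proof}

\begingroup
\small
\raggedright
\endgroup
\end{document}
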